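# Size-independent observers for sigmoidal Lur'e-type networks with Gaussian coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer designs for Lur'e-type systems based on linear matrix inequalities (LMIs) can break down when the nonlinear coupling is strong. We show that in large Gaussian networks the measurements still carry the required information. Consider $n$ nodes with a stable linear part, an analytic sigmoid, a small proportion of bounded inputs, and a Gaussian coupling matrix of any fixed strength with bounded low-rank mean. With probability at least $1-e^{-n/4}$, any fixed positive fraction of the nodes suffices for an exponentially convergent observer whose noise gain and sampling rate do not depend on $n$. The estimate is uniform over plant initial states of bounded size per node. The globally convergent observer solves a nonconvex problem. A convex version converges when the initial error and the noise per node are below a threshold independent of $n$. The constants depend on the coupling strength and the measured fraction, and they are not explicit. For strongly coupled Wilson–Cowan networks with centred Gaussian weights, we also show that the LMIs are infeasible when the measured fraction is below one half, and that a vanishing fraction of sensors does not suffice in general.

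## 1. Introduction

Many models of neural activity are Lur'e-type systems, in which a stable linear part is driven by sigmoidal functions of the state through a coupling matrix [2]. Estimating their state is hard because the number of nodes is large, most nodes are not recorded, and the coupling may be strong enough to produce chaos. The standard model of this situation has independent Gaussian weights [3].

The usual observers copy the plant, add an output injection, and certify convergence by an LMI built on a sector condition [4, 5, 6]. Annabi [1] observed that their gains can grow quickly with the coupling norm. He proposed to reconstruct the part $CWf(x)$ of the nonlinear term by differentiating the output, and to inject it as a second measurement. This raises two questions. How much of the nonlinear term does the output determine? When the LMI fails, does a well-conditioned observer still exist?

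We answer both for large networks with Gaussian coupling, an analytic sigmoid and few inputs. At every coupling strength, any positive fraction of the nodes determines the time integral of the *whole* vector $f(x)$, up to an arbitrarily small multiple of the initial uncertainty. The number of sampling instants and the noise amplification do not depend on the network size (Theorem 3). For a stable linear part, this gives observers whose rate is arbitrarily close to that of the uncoupled system and whose error is linear in the noise (Theorem 8). Non-random networks with the same dimensions and bounds acquire this property after an arbitrarily small change of their coupling and output matrices (Corollary 9).

Classical genericity theorems [7, 8] give observability from few outputs, but they perturb within a whole function space and do not control constants as the dimension grows. Quantitative results rest on a quantitative hypothesis on the dynamics, such as a stable rank [9] or a Lipschitz observability inequality [10]. Here an inequality of this kind is proved. For ReLU update rules, exact global observability can require half of the nodes [11]. The closest result in spirit is the no-gaps delocalization theorem of Rudelson and Vershynin [12], by which every eigenvector of a random matrix has mass on every set of $\alpha n$ coordinates. Theorem 3 is an analogue for differences of nonlinear trajectories.

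The proof uses the separate treatment of nearly sparse vectors from [13] and Gaussian conditioning from [14]. The passage from a detectability inequality [15] to a moving-horizon estimator follows a known pattern [16], and $\ell^1$ penalties for sparse errors are standard [17].

Section 2 describes the networks. Section 3 proves the reconstruction theorem, and Section 4 derives the observers. Section 5 compares them with the LMI designs and shows that a positive fraction of sensors is needed.

## 2. Problem statement

**Notation.** We write $\|\cdot\|$ for the Euclidean and induced norms and $\|\cdot\|_F$ for the Frobenius norm. Networks of different sizes are compared through the per-node quantities
$$|\xi|_2=\frac{\|\xi\|}{\sqrt n},\qquad |\xi|_1=\frac1n\sum_i|\xi_i|,\qquad \langle\xi,\zeta\rangle=\frac{\xi^\top\zeta}{n},\qquad |Q|_2=\frac{\|Q\|_F}{\sqrt n},$$
where $n$ is always the state dimension. For an index set $\mathcal I$, the object $\xi_{\mathcal I}$ or $Q_{\mathcal I}$ is obtained by setting the rows outside $\mathcal I$ to zero, and $\mathbb R^{\mathcal I}$ is the corresponding coordinate subspace.

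The plant is
$$\dot x=Ax+Wf(x)+Bu+p(t),\qquad y=Cx+\nu(t),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, $n_y\le n$, $|p(t)|_2\le\bar p$ and $|\nu(t)|_2\le\bar\nu$. The observer knows $f$, $u$ and all the matrices. A solution is *undisturbed* if $p=0$.

**Assumption 1.** The map $f$ acts component-wise through a bounded real-analytic function, also denoted by $f$. It satisfies $f'>0$, and $f'$, $f''$ are bounded.

The logistic function, $\tanh$, $\arctan$ and $\operatorname{erf}$ are examples. The next assumption involves a coupling strength $s>0$, a sensor fraction $\alpha\in(0,1)$, an input fraction $\beta>0$ and a bound $R\ge1$.

**Assumption 2.** We have $W=W_0+sG$, where $G$ has independent $\mathcal N(0,1/n)$ entries. The matrices $A,B,W_0$ are deterministic, $\|A\|,\|W_0\|\le R$ and $n_u\le\beta n$. One of the following holds.

- **(a)** $\operatorname{rank}W_0\le\beta n$, and $C$ is deterministic with $\|C\|\le R$ and $\|C\|_F^2\ge\alpha n$.
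- **(b)** All singular values of $W_0$ are at least $4s$, $n_y\ge\alpha n$, and $C=C_0+sG'$. Here $C_0$ is deterministic, $\|C_0\|\le R$, and $G'$ has independent $\mathcal N(0,1/n)$ entries and is independent of $G$.

Case (a) covers the recording of $\alpha n$ nodes, or of $\alpha n$ orthonormal mixtures of nodes, in a random network whose mean describes a few excitatory and inhibitory populations. Case (b) is a smoothed model in the sense of [18].

An input is *admissible* if it is measurable and $|Bu(t)|_2\le R$. A constant bias can be included as a column of $B$. The matrices are drawn once. Inputs, initial states and disturbances may then depend on them in any way.

**Observer design problem.** Find an estimate $\hat x$, computed causally from $(y,u)$, whose error $e=\hat x-x$ satisfies
$$|e(t)|_2\le\kappa_*\bigl(e^{-\rho t}|e(0)|_2+\bar\nu+\bar p\bigr),\qquad t\ge0,\tag{2}$$
with $\kappa_*$ and $\rho>0$ independent of $n$.

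## 3. Reconstruction of the nonlinear term

Along an undisturbed solution $x$ we also consider the linearized equation with a bounded measurable defect $d$,
$$\dot z=Az+W\bigl(f'(x)z+d\bigr),\tag{3}$$
where the product $f'(x)z$ is component-wise.

**Theorem 3 (Reconstruction).** *Let $f$ satisfy Assumption 1, and fix $s,\alpha,R$ and $T,\theta>0$. There are $\beta,\kappa,m_0,n_0>0$, depending only on these data, with the following property. If $n\ge n_0$ and Assumption 2 holds, then with probability at least $1-e^{-n/4}$,*
$$\sup_{t\le T}\Bigl|\int_0^t\bigl(f(x')-f(x)\bigr)\Bigr|_2\le\theta\,|x'(0)-x(0)|_2+\kappa\max_{0\le j\le m}\bigl|C(x'-x)(\tfrac{jT}m)\bigr|_2\tag{4}$$
*and*
$$\sup_{t\le T}\Bigl|\int_0^t\bigl(f'(x)z+d\bigr)\Bigr|_2\le\theta\Bigl(|z(0)|_2+\sup_{t\le T}|d|_2\Bigr)+\kappa\Bigl(\max_{0\le j\le m}\bigl|Cz(\tfrac{jT}m)\bigr|_2+\int_0^T|d|_1\Bigr).\tag{5}$$
*These bounds hold simultaneously for all $m\ge m_0$, all undisturbed solutions $x,x'$ with a common admissible input and $|x(0)|_2,|x'(0)|_2\le R$, and all solutions $(z,d)$ of (3).*

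We bound the nonlinear term rather than the initial state because an unmeasured node deep in saturation has almost no effect on the output. The term in $\theta$ will be absorbed by the decay of the linear part.

### 3.1. Proof steps (heuristics)

We must exclude pairs of trajectories that have almost the same output but different nonlinear terms. At resolution $\varepsilon$ there are only $\varepsilon^{-O(n)}$ pairs. We sort them by the dimension of the space that their nonlinear terms sweep out.

1. If $f(x')-f(x)$ sweeps out many directions, each direction imposes about $\alpha n$ conditions on Gaussian variables. Enough directions outweigh the number of pairs.
2. If it sweeps out few directions, the curvature of $f$ confines many coordinates of $x$ to a small family of paths. This is unlikely if $f(x)$ sweeps out many directions.
3. If both lie in a space of dimension $k$, the pair has $kn$ degrees of freedom and the dynamics impose $kn$ conditions on $G$. The output condition makes the system overdetermined.

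Higher time derivatives of $f(x)$ are not bounded uniformly in $n$. We therefore work with time integrals, and use compactness to make the three cases exact.

### 3.2. Variations

Let $\Omega$ be the event $\|G\|\le3$. In case (b), add the conditions $\|G'\|\le3$ and $\|C\|_F^2\ge s^2\alpha n/25$. We use three standard facts.

- Each of the events $\|G\|>3$ and $\|G'\|>3$ has probability at most $e^{-n/2}$ [19].
- A $k$-dimensional ball of radius $r$ has an $\varepsilon$-net with at most $(1+2r/\varepsilon)^k$ points. *Rounding* means choosing a nearest point of a fixed net.
- A $k$-dimensional Gaussian vector $g$ with covariance $\succeq c^2I$ and arbitrary mean satisfies
$$\mathbb P\bigl(\|g\|\le r\sqrt k\bigr)\le(\sqrt e\,r/c)^k.\tag{6}$$

In particular $\mathbb P(\Omega^c)\le3e^{-n/2}$. All failure events in this section are intersected with $\Omega$. The letter $M$ denotes constants depending only on $f,s,\alpha,R,T$, and subscripts show further dependence.

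For $\sigma\ge0$ define
$$\Phi_\sigma(\xi,\zeta)=\zeta\int_0^1f'(\xi+\tau\sigma\zeta)\,d\tau .$$
This equals $(f(\xi+\sigma\zeta)-f(\xi))/\sigma$ for $\sigma>0$, and $f'(\xi)\zeta$ for $\sigma=0$. It satisfies
$$\partial_\zeta\Phi_\sigma=f'(\xi+\sigma\zeta),\qquad|\Phi_\sigma|+|\partial_\xi\Phi_\sigma|\le M|\zeta|,\qquad|\partial_\sigma\Phi_\sigma|\le M\zeta^2.\tag{7}$$

A *$\delta$-variation* consists of a number $\sigma\in[0,2R]$, an undisturbed solution $x$ on $[0,T]$ with admissible input and $|x(0)|_2\le R$, and paths $v,w,d$ such that
$$\dot v=Av+Ww,\quad w=\Phi_\sigma(x,v)+d,\quad|v(0)|_2\le1,\quad\sup_t|d|_2\le1,\quad\int_0^T|d|_1\le\delta .$$
It is *silent* if $\sup_t|Cv|_2\le\delta$. By Gronwall's inequality, $x,\dot x,v,\dot v,w$ are bounded by $M$ in $|\cdot|_2$, whatever $\delta$ is.

We shall find $\delta>0$ such that, for $\beta\le\delta$ and large $n$,
$$\mathbb P\Bigl(\Omega\cap\Bigl\{\text{some silent $\delta$-variation has }\sup_t\Bigl|\int_0^tw\Bigr|_2>\theta\Bigr\}\Bigr)\le e^{-n}.\tag{8}$$
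From now on $\beta\le\delta$, and $n$ is large in terms of all the constants already chosen.

Call node $i$ *$L$-regular* if $\int_0^T|d_i|\le\sqrt\delta$ and each of $\sup|x_i|$, $\sup|v_i|$, $\|\dot x_i\|_{L^2}$, $\|\dot v_i\|_{L^2}$ is at most $L$. On such a node $x_i$ and $v_i$ are $\frac12$-Hölder with constant $L$. Markov's inequality gives
$$\#\{i:\ i\text{ is not }L\text{-regular}\}\le(M/L^2+\sqrt\delta)\,n.\tag{9}$$

### 3.3. Preliminary lemmas

**Lemma 4 (Sublevel sets).** *Let $\phi$ be real-analytic on $\mathbb R^2$, let $L>0$, and let $\mathcal Z$ be a compact set such that $\phi(\cdot,\zeta)$ is nonconstant for each $\zeta\in\mathcal Z$. There are $\gamma\in(0,1]$ and $N$ such that, for all $\zeta\in\mathcal Z$, $c\in\mathbb R$ and $\varepsilon\in(0,1]$, the set $\{|\xi|\le L:|\phi(\xi,\zeta)-c|\le\varepsilon\}$ is covered by $N$ intervals of length $\varepsilon^\gamma$.*

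*Proof.* Cover $[-L,L]\times\mathcal Z$ by finitely many rectangles, on each of which $|\partial_\xi^k\phi|\ge c_0>0$ for some $k\ge1$. Suppose the set has $k+1$ points in such a rectangle, at mutual distances at least $h$. The $k$-th divided difference then gives $c_0/k!\le(k+1)\varepsilon/h^k$. Hence $k$ intervals of length $O(\varepsilon^{1/k})$ cover that part of the set. ∎

Since $f'$ is integrable and Lipschitz, $\Phi_\sigma(\xi,\zeta)\to0$ as $\xi\to\pm\infty$. The lemma therefore applies to $\Phi_\sigma$ when $0\notin\mathcal Z$. It also applies to $f(\xi)-c_1\Phi_\sigma(\xi,\zeta)$ for any $c_1\in\mathbb R$ and any compact $\mathcal Z$, because the limits at $\pm\infty$ differ.

A *query scheme* of length $N$ is a deterministic rule that produces $\langle\cdot,\cdot\rangle$-orthonormal vectors $q_1,\dots,q_N$, with $q_{j+1}$ a measurable function of $Gq_1,\dots,Gq_j$. Conditionally on these products, $G$ acts on the orthogonal complement of $q_1,\dots,q_j$ as a fresh Gaussian matrix. So the $n\times N$ matrix $(Gq_1,\dots,Gq_N)$ has independent $\mathcal N(0,1)$ entries.

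**Lemma 5 (Few schemes suffice).** *For every small $\varepsilon>0$ there are $N$, $\delta>0$ and a deterministic indexed family of at most $\varepsilon^{-5n}$ query schemes of length $N$ with the following property. When $\|G\|\le3$, each $\delta$-variation can be assigned an index so that:*

- *the integrals of $w$ and of $f(x)$ over every subinterval of $[0,T]$ lie within $\varepsilon$ of the span of that scheme;*
- *two variations with the same index satisfy $\sup_t|v-v'|_2\le\varepsilon$.*

*Proof.* We simulate the variation from a short record. Take a large integer $N_1$, a coarse step $h=T/N_1$ and a fine step $T/N_1^3$. Let $\delta\le h^3$.

Record $\sigma$, $x(0)$ and the values of $\int_0^tBu$ on the fine grid, all rounded to accuracy $h^3$. These values lie in a fixed space of dimension at most $\beta n$, so they have at most $2^n$ possible records when $\delta$ is small. Euler's method on the fine grid gives a piecewise constant path $\tilde x$ with $\sup_t|x-\tilde x|_2\le Mh^3$.

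Put $d'=w-\Phi_{\tilde\sigma}(\tilde x,v)$. By (7) and Cauchy–Schwarz, $\sup|d'|_2\le M$ and $\int|d'|_1\le Mh^3$. Let $d'_k$ be the mean of $d'$ on the $k$-th coarse cell. The $N_1n$ entries of these vectors have absolute sum at most $Mh^2n$, so at most $Mhn$ of them exceed $h$ in modulus.

Record the positions of these large entries. Their values form a vector of Euclidean norm at most $M\sqrt{n/h}$, which we round to Euclidean accuracy $h\sqrt n$. Positions and values together have at most $(M/h)^{Mhn}\le2^n$ possible records. Setting the other entries to zero gives vectors $\tilde d_k$ with $|\tilde d_k-d'_k|_2\le2h$.

Finally round $v(0)$ to a vector $\tilde v_0$ at accuracy $h$, and set
$$\tilde w_k=\frac1h\int_{kh}^{(k+1)h}\Phi_{\tilde\sigma}(\tilde x(t),\tilde v_k)\,dt+\tilde d_k,\qquad\tilde v_{k+1}=\tilde v_k+h(A\tilde v_k+W\tilde w_k).$$
By (7), $\tilde w_k$ differs from the mean of $w$ on the cell by at most $M(|\tilde v_k-v(kh)|_2+h)$. The discrete Gronwall inequality then gives $|\tilde v_k-v(kh)|_2\le Mh$.

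For a fixed record, the two recursions use $G$ only through $N=N_1^3+N_1$ successive products with the vectors $f(\tilde x)$ and $\tilde w_k$. Gram–Schmidt orthogonalization turns these into a query scheme, with a default vector inserted whenever a query depends linearly on earlier ones. Its span is within $Mh$ of the required integrals. There are at most $M^nh^{-4n}$ records, and it remains to take $h$ of order $\varepsilon/M$. ∎

**Lemma 6 (Many nodes take part).** *There are $\mu,L_0>0$ and a finite partition of $[0,T]$ into intervals with the following property. For small $\delta$, outside an event of probability $e^{-2n}$, every $\delta$-variation with $\sup_t|\int_0^tw|_2>\theta$ is active on some interval $J$ of the partition. Here "active" means that there is a set $\mathcal A$ of at least $\mu n$ nodes that are $L_0$-regular and satisfy $|v_i|\ge\mu$ on $J$.*

*Proof.* Let $\mu_0$ be small and $\sqrt\delta\le\mu_0/2$. Suppose that fewer than $2\mu_0n$ nodes satisfy $\sup|v_i|\ge2\mu_0$. Let $\mathcal B$ consist of these nodes and of those with $\int|d_i|>\sqrt\delta$, so that $|\mathcal B|\le3\mu_0n$. Let $\Pi$ be the orthogonal projector onto $(\mathbb R^{\mathcal B}+A\mathbb R^{\mathcal B})^\perp$. Its rank is at least $n/2$.

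Choose $t$ with $|\int_0^tw|_2>\theta$. The identity $W\int_0^tw=v(t)-v(0)-A\int_0^tv$ gives $|\Pi W\int_0^tw|_2\le M\mu_0$. By (7), $\int_0^tw$ is within $M\mu_0$ of a point $q$ of a $\mu_0$-net of a ball of radius $M$ in $\mathbb R^{\mathcal B}$. Thus $|q|_2\ge\theta/2$ and $|\Pi Wq|_2\le M\mu_0$. By (6), the probability that such a pair $(\mathcal B,q)$ exists is at most
$$2^n(M/\mu_0)^{3\mu_0n}(M\mu_0/\theta)^{n/2},$$
which is at most $e^{-2n}$ for small $\mu_0$.

Outside this event, at least $2\mu_0n$ nodes reach the level $2\mu_0$. By (9), at least $\mu_0n$ of them are $L_0$-regular if $L_0$ is large. Divide $[0,T]$ into $N_0$ equal intervals with $L_0\sqrt{T/N_0}\le\mu_0$. The pigeonhole principle gives the claim with $\mu=\mu_0/N_0$. ∎

### 3.4. Profiles

Fix an interval $J=[t_0,t_1]$ of the partition, and put
$$Y(t)=\int_{t_0}^tw,\qquad Z(t)=\int_{t_0}^tf(x),\qquad t\in J.$$
For $i\in\mathcal A$, the function $\Phi_\sigma(x_i,v_i)$ has constant sign on $J$ and is bounded away from zero. Hence, for small $\delta$, every variation active on $J$ satisfies $|Y(t_1)|_2\ge\mu_1$ with a fixed $\mu_1>0$.

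The *profile* of a variation consists of $\sigma$ and of the kernels $\langle Y(t),Y(t')\rangle$, $\langle Y(t),Z(t')\rangle$, $\langle Z(t),Z(t')\rangle$ on $J\times J$. Let $\mathcal P$ be the set of all data $\omega$ of this form that come from a number $\sigma^\omega\in[0,2R]$ and two $M$-Lipschitz curves $Y^\omega,Z^\omega$ in a Hilbert space, vanishing at $t_0$, with $\|Y^\omega(t_1)\|\ge\mu_1$. These conditions are closed, because Gram kernels are exactly the positive semidefinite kernels. By the Arzelà–Ascoli theorem, $\mathcal P$ is compact for the uniform distance. It does not depend on $n$.

An *$(\omega,\delta)$-variation* is a $\delta$-variation that is active on $J$ and whose profile is within $\delta$ of $\omega$. The *rank* of a curve is the dimension of its linear span.

**Lemma 7 (Infinite rank).** *Let $(\xi,X)$ stand for $(x,Z)$ or, under Assumption 2(a), for $(v,Y)$. Suppose that $X^\omega$ has infinite rank, and let $\alpha',D>0$. There is a finite set $\mathcal T\subset J$ such that, for every small $\varepsilon$, some $\delta>0$ has the following property. For every deterministic orthogonal projector $\Pi$ of rank at least $\alpha'n$ and all deterministic vectors $(\zeta_t)_{t\in\mathcal T}$,*
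$$\mathbb P\Bigl(\text{some $(\omega,\delta)$-variation has }\max_{t\in\mathcal T}|\Pi\xi(t)-\zeta_t|_2\le\varepsilon\Bigr)\le\varepsilon^{Dn}.$$

*Proof.* In both cases
$$\xi(t)=\xi(t_0)+\psi(t)+\int_{t_0}^tF(\xi)+sGX(t).$$
Here $F$ is a deterministic $M$-Lipschitz map, and $\psi$ is an $M$-Lipschitz path in a fixed space of dimension at most $\beta n$. For $x$, take $F(x)=Ax+W_0f(x)$ and $\psi=\int_{t_0}^tBu$. For $v$, take $F(v)=Av$ and $\psi=W_0Y$.

Choose $k$ with $k\alpha'\ge D+8$. Choose times $\tau_1,\dots,\tau_k$ at which the Gram matrix of $X^\omega$ is $\succeq4c^2I$ for some $c>0$. Given a variation, take its scheme $(q_j)$ from Lemma 5, and put
$$\Gamma=(Gq_1,\dots,Gq_N),\qquad\chi(t)=(\langle X(t),q_j\rangle)_{j\le N}.$$
Then $|GX-\Gamma\chi|_2\le3\varepsilon$. For small $\varepsilon$ and $\delta$, the path $\chi$ belongs to the compact class of $M$-Lipschitz paths in $\mathbb R^N$ that vanish at $t_0$ and whose Gram matrix at $\tau_1,\dots,\tau_k$ is $\succeq c^2I$.

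Round $\chi$ within this class, and round $\xi(t_0)$ and $\psi$, all to uniform accuracy $\varepsilon$. The number of choices for $\tilde\chi$ does not depend on $n$. The number for $\tilde\psi$ is at most $(M/\varepsilon)^{M\beta n/\varepsilon}\le2^n$. Including the scheme, there are at most $\varepsilon^{-7n}$ choices.

Fix one choice. For an arbitrary $n\times N$ matrix $\Gamma$, let $\Xi_\Gamma$ solve
$$\Xi_\Gamma(t)=\tilde\xi(t_0)+\tilde\psi(t)+\int_{t_0}^tF(\Xi_\Gamma)+s\Gamma\tilde\chi(t).$$
For the actual $\Gamma$, Gronwall's inequality gives $\sup_J|\xi-\Xi_\Gamma|_2\le M\varepsilon$.

Let $\mathcal E$ be the space of matrices with columns in the range of $\Pi$ and rows in the span of the $\tilde\chi(\tau_j)$. Its dimension is at least $k\alpha'n$. Suppose $\Delta=\Gamma-\Gamma'\in\mathcal E$, and put $g=\Xi_\Gamma-\Xi_{\Gamma'}$. Since $(I-\Pi)\Delta=0$,
$$|g(t)|_2\le|\Pi g(t)|_2+M\int_{t_0}^t|g|_2 .$$
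So $\sup|g|_2\le M\sup|\Pi g|_2$, and the equation for $g$ gives $\sup|\Delta\tilde\chi|_2\le M\sup|\Pi g|_2$. Evaluating at the times $\tau_j$ yields
$$|\Delta|_2\le(M\sqrt k/c)\sup_J|\Pi g|_2 .$$
The same equation shows that $g$ is Lipschitz in time with constant $M|\Delta|_2$. If $\mathcal T$ is a grid whose mesh is a small enough multiple of $c/\sqrt k$, it follows that
$$|\Delta|_2\le M_{k,c}\max_{t\in\mathcal T}|\Pi g(t)|_2 .$$
This grid does not depend on $\varepsilon$ or $N$.

The actual $\Gamma$ is standard Gaussian. Condition on its component orthogonal to $\mathcal E$. The event $\max_{\mathcal T}|\Pi\Xi_\Gamma(t)-\zeta_t|_2\le M\varepsilon$ then confines the component in $\mathcal E$ to a set of $|\cdot|_2$-diameter $M_{k,c}\varepsilon$. By (6) and a union bound, the probability in the statement is at most $\varepsilon^{-7n}(M_{k,c}\varepsilon)^{(D+8)n}\le\varepsilon^{Dn}$. ∎

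For curves of finite rank we use a different description. Suppose that $Y^\omega$ lies in a space with a basis of $k$ vectors chosen among the values of $Y^\omega$ and $Z^\omega$. Its coordinates $b^Y:J\to\mathbb R^k$ are Lipschitz. For an $(\omega,\delta)$-variation, let $Q$ be the $n\times k$ matrix of the corresponding values of $Y$ and $Z$. The quantity $|Y(t)-Qb^Y(t)|_2^2$ is linear in the profile and vanishes at $\omega$. Therefore
$$\sup_J|Y-Qb^Y|_2\le M_\omega\sqrt\delta.\tag{10}$$

Let $\ell_h^Y(t)$ be the difference quotient of $b^Y$ over a subinterval of $J$ of length $h$ with endpoint $t$. It is bounded uniformly in $h$. Write $\Phi=\Phi_{\sigma^\omega}$, and let $\mathcal I$ be the set of $L$-regular nodes. Taking difference quotients in (10) and using Hölder continuity on $\mathcal I$, we get for $t\in J$
$$\bigl|\bigl(\Phi(x(t),v(t))-Q\ell_h^Y(t)\bigr)_{\mathcal I}\bigr|_2\le M_{\omega,L}\bigl(\sqrt h+\sqrt\delta/h\bigr).\tag{11}$$
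If $Z^\omega$ lies in the same space, with coordinates $b^Z$, then in the same way
$$\bigl|\bigl(f(x(t))-Q\ell_h^Z(t)\bigr)_{\mathcal I}\bigr|_2\le M_{\omega,L}\bigl(\sqrt h+\sqrt\delta/h\bigr).\tag{12}$$
Given $L$ and $\varepsilon$, we shall always choose $h$, and then $\delta\le\varepsilon$, so that the right sides of (10)–(12) are at most $\varepsilon$.

### 3.5. Proof of Theorem 3

We claim that each $\omega\in\mathcal P$ has a $\delta_\omega>0$ such that
$$\mathbb P\bigl(\text{a silent $(\omega,\delta_\omega)$-variation exists}\bigr)\le e^{-2n}.\tag{13}$$
In the three cases below, $M$ may also depend on $\theta$ and $\omega$. It never depends on $\varepsilon$, $h$, $\delta$ or $n$.

**Case 1: $Y^\omega$ has infinite rank.** Under Assumption 2(a), at least $\alpha n/(2R^2)$ singular values of $C$ are at least $\sqrt{\alpha/2}$. Let $\Pi$ project onto the corresponding right singular vectors. A silent variation has $|\Pi v|_2\le M\delta$, so (13) follows from Lemma 7 with $\zeta_t=0$.

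Under Assumption 2(b), we have $\|W^{-1}\|\le1/s$ when $\|G\|\le3$. Choose $k\ge6/\alpha$, and choose $2k$ times at which the Gram matrix of $Y$ is $\succeq c^2I$ for all $(\omega,\delta)$-variations. Suppose that $v(J)$ were within distance $c'$ of a space $V$ of dimension less than $k$. Since $WY=v-v(t_0)-A\int_{t_0}^tv$, the curve $Y$ would be within $Mc'$ of $W^{-1}(V+AV)$, which has dimension less than $2k$. This is impossible for a small fixed $c'$. Hence there are $k$ values of $v$, each at distance at least $c'$ from the span of the preceding ones.

Condition on $G$. For each index of Lemma 5, select one $(\omega,\delta)$-variation with that index, if there is one. This selection does not involve $G'$. If a silent $(\omega,\delta)$-variation exists and $\delta\le\varepsilon$, then some selected variation has $\sup|Cv|_2\le M\varepsilon$. Apply (6) successively to the images under $C$ of its $k$ values. The total probability is at most $\varepsilon^{-5n}(M\varepsilon)^{k\alpha n}\le(M\varepsilon)^n$, which gives (13).

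In the remaining cases we condition on $G'$ if it is present. Thus $C$ is deterministic, with $\|C\|\le M$ and $\|C\|_F^2\ge n/M$.

**Case 2: $Y^\omega$ has finite rank $k$ and $Z^\omega$ has infinite rank.** Choose the basis among the values of $Y^\omega$. Let $\gamma$ be given by Lemma 4 for $\Phi$, with $|\xi|\le L_0$ and $\mu/2\le|\zeta|\le L_0+1$. Let $\mathcal T$ be given by Lemma 7 for $(x,Z)$, with $\alpha'=\mu/2$ and $D=(2k+2)/\gamma$.

Record the set $\mathcal A$, and round $v(t_0)$, $Q$ and $WQ$ to accuracy $\varepsilon$. There are at most $M^n\varepsilon^{-(2k+1)n}$ records. By (10) and the equation $v=v(t_0)+A\int_{t_0}^tv+WY$, a record determines a path $\tilde v$ within $M\varepsilon$ of $v$. By (11) with $L=L_0$, it also determines a path $\tilde w$ with $|(\Phi(x,v)-\tilde w)_{\mathcal A}|_2\le M\varepsilon$.

By Markov's inequality, there is a set $\mathcal A'\subset\mathcal A$ of at least $\mu n/2$ nodes on which both errors are at most $M_{\mathcal T}\varepsilon$, coordinate by coordinate, at all times of $\mathcal T$. For $i\in\mathcal A'$ and $t\in\mathcal T$ we then have
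$$\mu/2\le|\tilde v_i(t)|\le L_0+1,\qquad|\Phi(x_i(t),\tilde v_i(t))-\tilde w_i(t)|\le M_{\mathcal T}\varepsilon .$$
By Lemma 4, $x_i(t)$ lies in one of $M_{\mathcal T}$ intervals of length $\varepsilon^\gamma$ that are determined by the record.

Let $\Pi$ project onto $\mathbb R^{\mathcal A'}$. We have shown that $\max_{\mathcal T}|\Pi x(t)-\zeta_t|_2\le\varepsilon^\gamma$ for some $(\Pi,\zeta)$ in a deterministic list of length at most $M_{\mathcal T}^n\varepsilon^{-(2k+1)n}$. By Lemma 7 at accuracy $\varepsilon^\gamma$, each entry has probability at most $\varepsilon^{(2k+2)n}$. The total is at most $(M_{\mathcal T}\varepsilon)^n$, which gives (13).

**Case 3: both curves have finite rank.** Let $k\ge1$ be the dimension of their joint span, and define $Q$ from a basis of it.

*Step 1: coordinates fixed by the output.* The restricted invertibility theorem [20, Theorem 2] gives a set $\mathcal S$ such that
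$$|\mathcal S|\ge\Bigl\lfloor\frac{\|C\|_F^2}{4\|C\|^2}\Bigr\rfloor,\qquad\|C\xi\|^2\ge\frac{\|C\|_F^2}{4n}\|\xi\|^2\quad\text{for }\xi\in\mathbb R^{\mathcal S}.$$
Thus $|\mathcal S|\ge\alpha_1n$ for a fixed $\alpha_1>0$, and every $\xi\in\mathbb R^n$ satisfies
$$|\xi_{\mathcal S}|_2\le M\bigl(|C\xi|_2+|\xi_{\mathcal S^c}|_2\bigr).\tag{14}$$
Using (9), choose $L_1$ so that at most $\alpha_1n/4$ nodes fail to be $L_1$-regular when $\delta$ is small.

*Step 2: a count for one node.* Since $Y^\omega(t_1)\ne0$, there is a time $t_*$ at which $b^Y$ and $b^Z$ have derivatives $\ell^Y\ne0$ and $\ell^Z$. Given $\zeta_0\in\mathbb R$ and a small $r>0$, consider the row vectors $q\in\mathbb R^k$ with $\|q\|\le M$ for which some $\xi,\zeta\in[-L_1,L_1]$ satisfy
$$|\zeta-\zeta_0|\le r,\qquad|f(\xi)-q\ell^Z|\le r,\qquad|\Phi(\xi,\zeta)-q\ell^Y|\le r.\tag{15}$$
We claim that they are covered by $Mr^{\gamma-k}$ balls of radius $r$, where $\gamma>0$ does not depend on $\zeta_0$ or $r$.

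If $\ell^Y$ and $\ell^Z$ are independent, the point $(q\ell^Z,q\ell^Y)$ lies within $Mr$ of the Lipschitz curve $\xi\mapsto(f(\xi),\Phi(\xi,\zeta_0))$. The claim then holds with $\gamma=1$. If $\ell^Z=c_1\ell^Y$, then $|f(\xi)-c_1\Phi(\xi,\zeta_0)|\le Mr$. Lemma 4 confines $\xi$, and hence $q\ell^Y$, to $M$ intervals of length $r^\gamma$. The claim follows again.

*Step 3: $Q$ determines the regular nodes.* Choose $\eta\in(0,1/6)$ with $(3k+1)\eta\le\gamma\alpha_1/4$. Then choose $L\ge L_1$ so that the set $\mathcal I$ of $L$-regular nodes has $|\mathcal I^c|\le\eta n$. Given $\varepsilon$, take $h$ so small that, in addition to our earlier requirement, $\ell_h^Y(t_*)$ and $\ell_h^Z(t_*)$ are within $\varepsilon$ of $\ell^Y$ and $\ell^Z$.

By (7) and $f'>0$, the map $(\xi,\zeta)\mapsto(f(\xi),\Phi(\xi,\zeta))$ on $[-L,L]^2$ has an $M_L$-Lipschitz inverse. Consider two $(\omega,\delta)$-variations with the same $\mathcal I$, possibly belonging to different matrices $G$. For every $\mathcal I'\subset\mathcal I$, (11) and (12) give on $J$
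$$|(x-\tilde x)_{\mathcal I'}|_2+|(v-\tilde v)_{\mathcal I'}|_2\le M_L\bigl(|(Q-\tilde Q)_{\mathcal I'}|_2+\varepsilon\bigr).\tag{16}$$

*Step 4: counting.* Consider the deterministic collection of all silent $(\omega,\delta)$-variations of all matrices $G$ with $\|G\|\le3$. Sort them by the set $\mathcal I$ and by the $\varepsilon$-roundings of $Q_{\mathcal S^c}$ and $v(t_*)_{\mathcal I^c}$. This gives at most $M^n\varepsilon^{-k(n-|\mathcal S|)-\eta n}$ classes. Within a class, $v(t_*)_{\mathcal S^c}$ varies by at most $M_L\varepsilon$, by (16). By silence and (14), so does $v(t_*)_{\mathcal S}$.

Fix one member of a class and let $v^*$ be its value of $v(t_*)$. Take any other member. By (11), (12) and Markov's inequality, at least half of the nodes $i\in\mathcal S$ are $L_1$-regular and satisfy (15) with
$$q=Q_i,\qquad(\xi,\zeta)=(x_i(t_*),v_i(t_*)),\qquad\zeta_0=v^*_i,\qquad r=M_L\varepsilon .$$
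Here $Q_i$ is the $i$-th row of $Q$, which is bounded on $L_1$-regular nodes. Subdivide the class according to the set of these nodes, the balls of Step 2 that contain their rows, and an $\varepsilon$-rounding of the remaining rows of $Q_{\mathcal S}$. The total number of classes is now at most
$$M_L^n\,\varepsilon^{-kn-\eta n+\gamma\alpha_1n/2}.\tag{17}$$
Within each of them $Q$ varies by at most $M_L\varepsilon$. By (16), so do $x_{\mathcal I}$ and $v_{\mathcal I}$, uniformly on $J$.

*Step 5: the probability of one class.* Let $\Pi$ be the orthogonal projector onto
$$(\mathbb R^{\mathcal I^c}+A\mathbb R^{\mathcal I^c}+\operatorname{range}B)^\perp .$$
Its rank is at least $(1-3\eta)n$. The identities
$$WY(t)=v(t)-v(t_0)-A\int_{t_0}^tv,\qquad WZ(t)=x(t)-x(t_0)-\int_{t_0}^t(Ax+Bu)$$
show that $\Pi WQ=\mathcal L(x_{\mathcal I},v_{\mathcal I})$. The linear map $\mathcal L$ has norm at most $M$ and does not involve $G$.

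Fix a representative $(\tilde Q,\tilde x,\tilde v)$ of the class. If the actual $G$ has a variation in this class, then
$$|\Pi(W_0+sG)\tilde Q-\mathcal L(\tilde x_{\mathcal I},\tilde v_{\mathcal I})|_2\le M_L\varepsilon .$$
The Gram matrix of the columns of $\tilde Q$ is $\succeq I/M$ for small $\delta$. By (6), this event has probability at most $(M_L\varepsilon)^{k(1-3\eta)n}$. Multiplying by (17) and using the choice of $\eta$, we obtain $M_L^n\varepsilon^{\gamma\alpha_1n/4}$. This proves (13) for small $\varepsilon$.

**End of the proof.** For each $J$, cover $\mathcal P$ by finitely many open balls with centres $\omega$ and radii $\delta_\omega$. Let $\delta$ be smaller than all these radii, and small enough for Lemma 6 and for the bound $|Y(t_1)|_2\ge\mu_1$. Silence and regularity are preserved when $\delta$ increases. So the event in (8) lies in a union of boundedly many events of probability at most $e^{-2n}$. This proves (8).

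For (4), take $\sigma=|x'(0)-x(0)|_2$, $v=(x'-x)/\sigma$ and $d=0$. For (5), take $\sigma=0$ and divide $(z,d)$ by $|z(0)|_2+\sup|d|_2$. There is nothing to prove if the divisor is zero. In both cases we must show that
$$\sup_t\Bigl|\int_0^tw\Bigr|_2\le\theta+\kappa r,\qquad r=\max_j|Cv(jT/m)|_2+\int_0^T|d|_1 .$$
The path $Cv$ is $M$-Lipschitz. If $r\le\delta/2$ and $m\ge2MT/\delta$, we have a silent $\delta$-variation and (8) applies. If $r>\delta/2$, the left side is at most $M\le\kappa r$ with $\kappa=2M/\delta$. Finally, $3e^{-n/2}+e^{-n}\le e^{-n/4}$ for large $n$. ∎

## 4. Observers and convergence theorem

We now assume that, for some $a>0$,
$$\|e^{At}\|\le Re^{-at}\quad(t\ge0),\qquad|x(0)|_2\le R,\qquad\bar p\le R.\tag{18}$$
Since $f$ is bounded, on $\Omega$ the plant satisfies $|x(t)|_2\le R_1$ for all $t$ and all admissible inputs. The constant $R_1\ge R$ depends only on $f,s,R,a$.

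Put $T_k=kT$ and $T_{k,j}=T_k+jT/m$ for $0\le j\le m$. Let $\varphi_k(t;\xi)$ be the undisturbed solution, with the actual input, that equals $\xi$ at time $T_k$. Both observers run a copy of the plant between updates:
$$\hat x(t)=\varphi_k(t;\hat x_k),\qquad T_k\le t<T_{k+1}.$$
Their updates use positive weights $\lambda,\theta_1,\kappa_1$.

The *global observer* sets $\hat x_{k+1}=\varphi_k(T_{k+1};\xi)$, where $\xi$ minimizes
$$\lambda|\xi-\hat x_k|_2+\kappa_1\max_j|y(T_{k,j})-C\varphi_k(T_{k,j};\xi)|_2\quad\text{over }|\xi|_2\le R_1.\tag{19}$$

The *convex observer* linearizes along $\bar x=\varphi_k(\cdot;\hat x_k)$. It sets $\hat x_{k+1}=(\bar x+z)(T_{k+1})$, where $(z,d)$ minimizes
$$\lambda|z(T_k)|_2+\theta_1\sup|d|_2+\kappa_1\Bigl(\max_j|(y-C\bar x-Cz)(T_{k,j})|_2+\int_{T_k}^{T_{k+1}}|d|_1\Bigr).\tag{20}$$
The minimum is over the solutions of (3) along $\bar x$ for which $d$ is constant between sampling instants. This is a second-order cone program with $O(mn)$ variables. The variable $d$ stands for the linearization error. Uniformly in $n$, that error is only linear in $|e|_2$ when measured in $|\cdot|_2$, but it is quadratic when measured in $|\cdot|_1$.

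**Theorem 8 (Size-independent observers).** *Let $f$ satisfy Assumption 1, and fix $s,\alpha,R,a$ and $\rho\in(0,a)$. There are positive constants $\beta,n_0,\kappa_*,c_*$ and design parameters $T,m,\lambda,\theta_1,\kappa_1$, depending only on these data, with the following property. If $n\ge n_0$ and Assumption 2 holds, then with probability at least $1-e^{-n/4}$, for all admissible inputs and all solutions subject to (18):*

1. *the global observer satisfies (2) for every $\hat x(0)$ and every $\bar\nu$;*
2. *the convex observer satisfies (2) whenever $|e(0)|_2+\bar\nu+\bar p\le c_*$.*

*Proof.* Choose $T$ with $Re^{-aT}\le e^{-\rho T}/8$, and put $\lambda=e^{-\rho T}/4$. In this proof $M$ depends only on $f,s,R,a,T$. If $\dot z=Az+Ww$, integration by parts gives
$$|z(T)|_2\le\tfrac\lambda2|z(0)|_2+M\sup_{t\le T}\Bigl|\int_0^tw\Bigr|_2.\tag{21}$$
Let $\theta_1\le\lambda/2$, to be fixed below. Apply Theorem 3 with $R_1+1$ in place of $R$ and with $\theta=\theta_1/M$. Put $\kappa_1=\max(1,M\kappa)$. The theorem holds for all admissible inputs at once, so it applies on every window.

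Write $r_k=|e(T_k)|_2$ and $x^0=\varphi_k(\cdot;x(T_k))$. On the $k$-th window, $|x-x^0|_2\le M\bar p$.

*Global observer.* By (4), (21) and the triangle inequality, the endpoints of two candidates in (19) differ by at most the sum of their costs. The candidate $x(T_k)$ has cost at most $\lambda r_k+\kappa_1(\bar\nu+M\bar p)$, and the minimizer costs no more. Hence
$$r_{k+1}\le e^{-\rho T}r_k+M\kappa_1(\bar\nu+\bar p).\tag{22}$$

*Convex observer.* Suppose $r_k\le1$, so that $|\hat x_k|_2\le R_1+1$. By (5) and (21), the endpoints of two candidates in (20) again differ by at most the sum of their costs. The path $z^0=x^0-\bar x$ solves (3) with
$$d^0=f(x^0)-f(\bar x)-f'(\bar x)z^0,\qquad|d^0|_2\le Mr_k,\qquad|d^0|_1\le Mr_k^2 .$$
Replace $d^0$ by its means between sampling instants, and keep the initial value of $z^0$. This does not increase either penalty on the defect. It changes $\int_{T_k}^td^0$ by at most $Mr_k/m$, and so it changes the solution by at most $Mr_k/m$. Comparing the minimizer with this candidate gives
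$$r_{k+1}\le\bigl(2\lambda+M\theta_1+M\kappa_1/m+M\kappa_1r_k\bigr)r_k+M\kappa_1(\bar\nu+\bar p).$$
Fix $\theta_1$ with $M\theta_1\le\lambda/2$. This determines $\kappa_1$ and $m_0$. Next fix $m\ge m_0$ with $M\kappa_1/m\le\lambda/2$, and then $c\le1$ with $M\kappa_1c\le\lambda/2$. Now (22) holds whenever $r_k\le c$. If $c_*$ is small enough, induction gives $r_k\le c$ for all $k$.

For both observers, $|e(t)|_2\le M(r_k+\bar p)$ between updates. Iterating (22) gives (2). ∎

**Corollary 9 (Density, uniformly in the size).** *Fix $f,\alpha,R,a,\rho$ as above, and let $\varepsilon\in(0,1]$. There are $\beta,n_0>0$ with the following property. Take any deterministic system (1) with $n\ge n_0$, $n_y\ge\alpha n$, $n_u\le\beta n$, $\|A\|,\|W\|,\|C\|\le R$ and $\|e^{At}\|\le Re^{-at}$. Then $W$ and $C$ can each be changed by at most $\varepsilon$ in operator norm so that both conclusions of Theorem 8 hold. The constants depend only on $f,\alpha,R,a,\rho,\varepsilon$.*

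*Proof.* Put $s=\varepsilon/7$ and $C_0=C$. Obtain $W_0$ from $W$ by raising to $4s$ every singular value below $4s$. Then Assumption 2(b) holds. On $\Omega$, the two changes have norms at most $7s$ and $3s$. ∎

## 5. Comparison with the LMI designs on a Wilson–Cowan network

We now take $A=-aI$ with $a\le R$, as in the Wilson–Cowan example of [1]. We say that $C$ *records* a set of nodes if its rows are the corresponding standard basis vectors.

**Corollary 10 (Every set of nodes).** *Let $A=-aI$, and let $W$ and $B$ be as in Assumption 2(a), with $\beta$ from Theorem 8. For large $n$, with probability at least $1-e^{-n/4}$, the conclusions of Theorem 8 hold simultaneously for all matrices $C$ that record at least $\alpha n$ nodes.*

*Proof.* There are at most $2^n$ sets of nodes, and they share the event $\Omega$. By (8), the failure probability is at most $e^{-n/2}+2^ne^{-n}$. ∎

Let $\bar\gamma=\sup f'$ and $\operatorname{He}\{X\}=X+X^\top$. The design of [1] asks for $P\succ0$, a diagonal $\Lambda\succ0$, $q>0$ and gains $K,K',E$ such that
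$$\begin{pmatrix}\operatorname{He}\{P((I-K'C)A-KC)\}+qI&\ P(I-K'C)W+\bar\gamma(I-EC)^\top\Lambda\\ *&-2\Lambda\end{pmatrix}\preceq0.\tag{23}$$
The classical LMI is the case $K'=0$.

**Proposition 11 (Infeasibility).** *Let $A=-aI$ and $W=sG$. Let $C$ record a fixed set of $n_y$ nodes, where $1\le n_y\le\bar\alpha n$ and $\bar\alpha<1/2$. If $\bar\gamma s(1-2\bar\alpha)>2a$, then (23) is infeasible with probability tending to one as $n\to\infty$.*

*Proof.* Restrict $G$ to the unrecorded columns. Call its recorded rows $G_1$ and its unrecorded rows $G_2$. Let $H$ be the orthogonal projector onto $\ker G_1$, which has rank $r=n-2n_y$. Put $g=\bar\gamma s/a$.

Take $w\in\ker G_1$, extended by zero on the recorded nodes, and put $e=Ww/a$. Then $Ce=0$ and $Ae+Ww=0$. The quadratic form of (23) at $(e,w)$ therefore equals
$$q\|e\|^2+2w^\top\Lambda_2(gG_2-I)w,$$
where $\Lambda_2$ is the unrecorded block of $\Lambda$. Average this over $w=H(I+G_2^\top)\xi$, with $\xi$ standard Gaussian. The result is at least $2\operatorname{tr}(\Lambda_2D)$, where
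$$D=(gG_2-I)H(I+G_2^\top)(I+G_2)H .$$
It suffices to show that every diagonal entry of $D$ is positive.

The matrices $H$ and $G_2$ are independent, and a direct computation gives
$$\mathbb E[D\mid H]=\Bigl(g\,\frac{r+1}n-1-\frac{n-n_y}n\Bigr)H .$$
The scalar factor is at least $g(1-2\bar\alpha)-2>0$. Each $H_{ii}$ has the $\mathrm{Beta}(r/2,n_y/2)$ law. So all of them exceed $(1-2\bar\alpha)/2$, except with exponentially small probability.

Given $H$, the entry $D_{ii}$ is a cubic polynomial in $G_2$ whose gradient has norm $O((1+\|G_2\|)^2)$. The Gaussian Poincaré inequality bounds its variance by $O(1/n)$. Hypercontractivity then bounds its fourth central moment by $O(1/n^2)$. Markov's inequality and a union bound over $i$ finish the proof. ∎

For $\alpha n\le n_y\le\bar\alpha n$ and strong coupling, the observers of Theorem 8 thus exist although (23) has no solution at any gain. The next result shows that the proportionality between $n_y$ and $n$ cannot be dropped, even if the sensors are designed with knowledge of $G$.

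**Proposition 12 (A positive fraction is necessary).** *Let $A=-aI$, $W=sG$, $f(0)=0$ and $sf'(0)>a$. For every $\kappa>0$ there is $\alpha_0>0$ such that the following holds with probability tending to one. For every $C$ with $n_y\le\alpha_0n$, no estimator achieves $\limsup_{t\to\infty}|e(t)|_2\le\kappa\bar p$ on all solutions with $u=0$, $\nu=0$, $|x(0)|_2\le1$ and $\bar p\le1$.*

*Proof.* Put $z_0=a/(sf'(0))\in(0,1)$. The empirical distribution of the singular values of $G-z_0I$ converges to a law whose support contains zero [21, Section 3.1 and Proposition 3.1]. Hence, for some $\alpha_0>0$ and with probability tending to one, the matrix $sf'(0)G-aI$ has norm at most $1/(4\kappa)$ on a subspace of dimension greater than $\alpha_0n$. This subspace contains a vector $v\in\ker C$ with $|v|_2=1$.

For small $\tau>0$, the constant state $x=\tau v$ solves (1) with $p=a\tau v-sGf(\tau v)$, and $|p|_2\le\tau/(2\kappa)$. Its output is zero, as is the output of the undisturbed zero solution. The required bound for the zero solution forces $\hat x\to0$. The error on $x=\tau v$ then tends to $\tau>\kappa|p|_2$. ∎

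## 6. Conclusion

For large Lur'e-type networks satisfying Assumptions 1 and 2 with a small input fraction, we have established:

1. a reconstruction inequality for the whole nonlinear term, valid for any coupling strength and any positive sensor fraction, with constants independent of the size (Theorem 3);
2. for a stable linear part, a global observer and a locally convergent convex observer, with size-independent rate, noise gain and sampling period (Theorem 8);
3. density of this behaviour in operator norm, uniformly in the size (Corollary 9);
4. for Wilson–Cowan networks, validity for every set of $\alpha n$ nodes (Corollary 10), and, with centred weights at strong coupling, failure of the LMIs below half coverage and of size-independent estimation from $o(n)$ sensors (Propositions 11 and 12).

The proof uses compactness and gives no explicit dependence of the constants on $s$ and $\alpha$. It also relies on Gaussian weights. Whether global convergence can be achieved in polynomial time remains open.
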